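# A short proof of the posterior rate theorem for Brownian semimartingale models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Meulen, van der Vaart and van Zanten (2006) showed that a local entropy bound and a prior mass bound give a rate of posterior convergence for the drift of a continuously observed Brownian semimartingale. We give a short proof of their theorem that constructs no tests. The parallelogram law splits the likelihood ratio into two stochastic exponentials and an explicit factor, after which Hölder's inequality gives the result. The only fact needed from martingale theory is that a stochastic exponential has mean at most one. The argument also relaxes the numerical constants in the hypotheses and yields an exponential bound.

*Keywords:* Bayesian estimation; continuous semimartingale; Hellinger semimetric; rate of convergence; stochastic exponential

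## 1. Introduction

Let the data consist of one path $X^n=(X^n_t,\ 0\le t\le T_n)$ of a solution to

$$
dX^n_t=\beta^{\theta,n}(t,X^n)\,dt+\sigma^n(t,X^n)\,dB^n_t,\qquad X^n_0=X_0. \tag{1.1}
$$

Here $B^n$ is a Brownian motion, $\sigma^n$ is known, and the drift is indexed by an unknown element $\theta$ of a set $\Theta^n$, possibly of infinite dimension. Given a prior on $\Theta^n$, we ask how fast the posterior concentrates, as $n\to\infty$, around the value $\theta_0$ that generated the data.

A general answer is Theorem 2.1 of van der Meulen, van der Vaart and van Zanten (2006), a paper we refer to as MVZ. It carries the testing method of Ghosal *et al.* (2000) and Ghosal and van der Vaart (2007) over to (1.1), using ideas of van Zanten (2005). The theorem was adapted to diffusions on the circle by van der Meulen *et al.* (2018) and to several dimensions by Nickl and Ray (2020). Van Waaij (2019) applies the same kind of tests to empirical Bayes procedures, and Giordano and Ray (2022) use plug-in tests for reversible diffusions. Every proof of the MVZ theorem known to us goes through tests.

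In other models, tests can be replaced by fractional moments or information inequalities; see Walker (2004), Zhang (2006), Walker *et al.* (2007) and, for dependent data, Xing (2008). These results are the closest to ours in method, but they concern non-random distances. The natural distance for (1.1) depends on the observed path, and MVZ compare it with non-random distances only on an event of probability about $1-\gamma$ under the true law. Such a comparison does not force the Hellinger affinities between the laws to be exponentially small.

MVZ meet this difficulty by building likelihood ratio tests over a net and bounding both error probabilities, the second after a change of measure. They treat the denominator of the posterior with the stochastic Fubini theorem, and use Bernstein's martingale inequality three times. We need none of these steps. We divide the likelihood by a sum of stochastic exponentials, one for each point of the net. The posterior mass of a ring around $\theta_0$ is then bounded by a product of three variables, whose means can be read off from two algebraic identities. The identities hold path by path, so the randomness of the distance causes no trouble.

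The ingredients have precedents. The rings and nets are as in MVZ. Taking a root of the posterior mass is the device of Walker (2004). Negative moments of the likelihood ratio are used to control the denominator by Shen and Wasserman (2001) and Jiang (2014). Sums of normalized square-root likelihood ratios are standard in minimum description length theory (Barron and Cover 1991; for processes, Nembé 2026). Our identity (4.3) is a case of the product formula of Yor (1976). For a non-random distance, its expectation is the Gaussian calculation behind robust likelihood ratio tests (cf. Birgé 2006). What we believe to be new is the combination that bounds the posterior directly.

Section 2 states the theorem and explains why it contains that of MVZ. Section 3 works out the improved constants in two models. The proof is in Section 4, which does not depend on Section 3.

## 2. Main result

We work in the setting of MVZ. The coefficients in (1.1) are measurable and non-anticipative, and for each $\theta$ the equation has a unique weak solution, with law $P^{\theta,n}$. The same symbol denotes expectation. Under $P^{\theta_0,n}$, each integral $\int_0^{T_n}(\beta^{\theta,n}/\sigma^n)^2(t,X^n)\,dt$ is almost surely finite. The laws are equivalent, with likelihood ratios

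$$
L^{\theta,n}=\frac{dP^{\theta,n}}{dP^{\theta_0,n}}(X^n)=\exp\Big(Z^{\theta,n}_{T_n}-\tfrac12[Z^{\theta,n}]_{T_n}\Big),\qquad
Z^{\theta,n}_t=\int_0^t\frac{\beta^{\theta,n}-\beta^{\theta_0,n}}{\sigma^n}(s,X^n)\,dB^n_s. \tag{2.1}
$$

In this formula $B^n$ is the driving Brownian motion under $P^{\theta_0,n}$, and $[\,\cdot\,]$ denotes quadratic variation. A prior $\Pi^n$ on $\Theta^n$ leads to the posterior

$$
\Pi^n(S\mid X^n)=\frac{\int_S L^{\theta,n}\,d\Pi^n(\theta)}{\int L^{\theta,n}\,d\Pi^n(\theta)}. \tag{2.2}
$$

The random *Hellinger semimetric* $h_n$ is defined by

$$
h_n^2(\theta,\psi)=\int_0^{T_n}\Big(\frac{\beta^{\theta,n}-\beta^{\psi,n}}{\sigma^n}\Big)^2(t,X^n)\,dt=[Z^{\theta,n}-Z^{\psi,n}]_{T_n}. \tag{2.3}
$$

It is compared with two non-random semimetrics $d_n$ and $\bar d_n$ on $\Theta^n$, at distances above a multiple of the target rate $\mu_n>0$. The following is Assumption 2.1 of MVZ.

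**Assumption 2.1.** *To each $\gamma>0$ there correspond constants $c=c_\gamma>0$, $C=C_\gamma>0$ and $D=D_\gamma\ge0$ such that $\liminf_n P^{\theta_0,n}(A_{n,\gamma})\ge1-\gamma$, where $A_{n,\gamma}$ is the event that, for all $\theta,\psi\in\Theta^n$,*

$$
\begin{aligned}
h_n(\theta,\theta_0)\ge D\mu_n\ &\Longrightarrow\ c\,d_n(\theta,\theta_0)\le h_n(\theta,\theta_0),\\
h_n(\theta,\psi)\ge D\mu_n\ &\Longrightarrow\ h_n(\theta,\psi)\le C\,\bar d_n(\theta,\psi).
\end{aligned}
$$

Write $B^n(\theta_0,r)$ and $\bar B^n(\theta_0,r)$ for the balls in $\Theta^n$ with centre $\theta_0$ and radius $r$, relative to $d_n$ and $\bar d_n$ respectively. Write $N(r,S,\bar d_n)$ for the least number of $\bar d_n$-balls of radius $r$ that cover $S$. As the statements require, $L^{\theta,n}$ and $h_n(\theta,\theta_0)$ are taken to be jointly measurable in the parameter and the path, and the balls around $\theta_0$ and the events $A_{n,\gamma}$ to be measurable.

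**Theorem 2.1.** *Let $\inf_n\mu_n>0$ and let Assumption 2.1 hold. Suppose that for each $\gamma>0$ there are positive constants $a,\xi,g,J$, not depending on $n$, such that*

$$
a^2C_\gamma^2+4\xi<c_\gamma^2 \tag{2.4}
$$

*and, for all integers $j\ge J$,*

$$
\log N\big(aj\mu_n,B^n(\theta_0,j\mu_n),\bar d_n\big)\le g\mu_n^2, \tag{2.5}
$$

$$
\frac{\Pi^n(B^n(\theta_0,j\mu_n))}{\Pi^n(\bar B^n(\theta_0,\mu_n))}\le e^{\xi j^2\mu_n^2}. \tag{2.6}
$$

*Then, whenever $M_n\to\infty$,*

$$
P^{\theta_0,n}\Pi^n\big(\theta\in\Theta^n:h_n(\theta,\theta_0)\ge M_n\mu_n\mid X^n\big)\to0. \tag{2.7}
$$

*More precisely, for each $\gamma>0$ there are positive constants $K,\kappa,M_0$ such that, for all $n$ and all $M\ge M_0$,*

$$
P^{\theta_0,n}\Big[1_{A_{n,\gamma}}\Pi^n\big(\theta\in\Theta^n:h_n(\theta,\theta_0)\ge M\mu_n\mid X^n\big)\Big]\le Ke^{-\kappa M^2\mu_n^2}. \tag{2.8}
$$

This contains Theorem 2.1 of MVZ, including its two supplementary assertions. MVZ obtain (2.7) under the assumptions that

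$$
\sup_{\mu>\mu_n}\log N\big(a\mu,B^n(\theta_0,\mu),\bar d_n\big)\le g(a)\mu_n^2
$$

for every $a>0$, which gives (2.5) for $j\ge2$, and that (2.6) holds for every $\xi>0$ and $j\ge J(\xi)$. They add that the single value $a=a_0/8$ suffices if $\inf_\gamma c_\gamma/C_\gamma\ge a_0>0$, and that the single value $\xi=c_0^2/9216$ suffices if $\inf_\gamma c_\gamma\ge c_0>0$. In each case the conditions are available, for given $\gamma$, with some $a\le c_\gamma/(8C_\gamma)$ and some $\xi\le c_\gamma^2/9216$. The left side of (2.4) is then at most $(\frac1{64}+\frac1{2304})c_\gamma^2$, so (2.4) holds.

If also $c\,d_n(\theta,\theta_0)\le h_n(\theta,\theta_0)\vee D\mu_n$ for all $\theta$ on $A_{n,\gamma}$, then (2.8) gives (2.7) with $d_n$ in place of $h_n$. MVZ mention this replacement after their theorem. Some extra condition is needed for it, since Assumption 2.1 leaves $d_n(\theta,\theta_0)$ unrestricted when $h_n(\theta,\theta_0)<D\mu_n$.

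As in MVZ, the model and the prior may be defined on a larger set $\overline\Theta^n\supset\Theta^n$, with the balls still taken inside $\Theta^n$. Theorem 2.1 and its proof are unchanged. The rest of the parameter set is handled by Lemma 2.2 of MVZ, which follows by the same method.

**Lemma 2.2.** *Let Assumption 2.1 hold and suppose that, for each $\gamma>0$,*

$$
e^{(C_\gamma\vee D_\gamma)^2\mu_n^2}\,\frac{\Pi^n(\overline\Theta^n\setminus\Theta^n)}{\Pi^n(\bar B^n(\theta_0,\mu_n))}\to0. \tag{2.9}
$$

*Then $P^{\theta_0,n}\Pi^n(\overline\Theta^n\setminus\Theta^n\mid X^n)\to0$.*

## 3. Special cases

Theorem 2.1 can stand in for the theorem of MVZ in all its applications, including ergodic diffusions. In the two models below, (2.4) reduces to $a^2+4\xi<1$, which allows for instance $a=1/2$ and $\xi=1/6$.

### 3.1. Signal in white noise

Let $dX^n_t=\theta(t)\,dt+\sigma_n\,dB^n_t$ on a fixed interval $[0,T]$, with constants $\sigma_n>0$ and $\Theta^n\subset L^2[0,T]$. Let $d$ be the $L^2$ distance, and let $B(r)$ be the $d$-ball in $\Theta^n$ of radius $r$ around $\theta_0$.

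**Theorem 3.1.** *Let $\inf_n\varepsilon_n/\sigma_n>0$. Suppose that there are positive constants $a,\xi,g,J$ with $a^2+4\xi<1$ such that, for all integers $j\ge J$,*

$$
\log N\big(aj\varepsilon_n,B(j\varepsilon_n),d\big)\le g\,\frac{\varepsilon_n^2}{\sigma_n^2},\qquad
\frac{\Pi^n(B(j\varepsilon_n))}{\Pi^n(B(\varepsilon_n))}\le e^{\xi j^2\varepsilon_n^2/\sigma_n^2}.
$$

*Then $P^{\theta_0,n}\Pi^n(\theta\in\Theta^n:d(\theta,\theta_0)\ge M_n\varepsilon_n\mid X^n)\to0$ whenever $M_n\to\infty$.*

**Proof.** Apply Theorem 2.1 with $d_n=\bar d_n=h_n=d/\sigma_n$, $\mu_n=\varepsilon_n/\sigma_n$, $c=C=1$ and $D=0$. □

The corresponding constants in MVZ are $a=1/8$ and $\xi=1/9216$.

### 3.2. Perturbed dynamical system

Let $dX^n_t=\theta(X^n_t)\,dt+\sigma_n\,dB^n_t$ on $[0,T]$, with $X_0^n=x_0$. Assume that all the functions $\theta$ have a common Lipschitz constant $\ell$. Let $x_t$ solve $dx_t=\theta_0(x_t)\,dt$ from the same initial point, and put $d^2(\theta,\psi)=\int_0^T(\theta-\psi)^2(x_t)\,dt$.

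**Theorem 3.2.** *Theorem 3.1 holds for this model and this semimetric $d$.*

**Proof.** We verify Assumption 2.1 in the way MVZ do. Put $d_n=\bar d_n=d/\sigma_n$ and $\mu_n=\varepsilon_n/\sigma_n$. Gronwall's inequality gives $\sup_{t\le T}|X^n_t-x_t|\le\sigma_ne^{\ell T}\sup_{t\le T}|B^n_t|$. Hence, by the triangle inequality in $L^2[0,T]$,

$$
\sup_{\theta,\psi}|h_n(\theta,\psi)-d_n(\theta,\psi)|\le R_n:=2\ell\sqrt T\,e^{\ell T}\sup_{t\le T}|B^n_t|.
$$

Choose $\eta\in(0,1)$ so small that $c=1/(1+\eta)$ and $C=1/(1-\eta)$ satisfy (2.4). The law of $R_n$ does not depend on $n$. So for each $\gamma$ there is a $D$ such that $R_n\le\eta D\mu_n$ with probability at least $1-\gamma$, for all $n$.

On this event, $h_n\ge D\mu_n$ implies $|h_n-d_n|\le\eta h_n$, that is, $cd_n\le h_n\le Cd_n$. Thus Theorem 2.1 applies. On the same event, $d(\theta,\theta_0)\ge M_n\varepsilon_n$ implies $h_n(\theta,\theta_0)\ge(M_n-D)\mu_n$. Since $\gamma$ is arbitrary, the assertion follows from (2.7). □

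Here the constants in MVZ are $a=1/24$ and $\xi=1/20\,736$.

## 4. Proofs

### 4.1. Proof of Theorem 2.1

Fix $\gamma$ and the constants that belong to it. We drop the indices $n$ and $\gamma$, and write $P=P^{\theta_0,n}$, $B_j=B^n(\theta_0,j\mu)$ and $\bar B=\bar B^n(\theta_0,\mu)$. On the event $A$ of Assumption 2.1,

$$
h(\theta,\psi)\le C\bar d(\theta,\psi)\vee D\mu\qquad\text{for all }\theta,\psi\in\Theta. \tag{4.1}
$$

For a continuous local martingale $Y$ with $Y_0=0$, put $\mathcal E(Y)=\exp(Y_T-\frac12[Y]_T)$, so that $L^\theta=\mathcal E(Z^\theta)$. By Itô's formula, $\exp(Y-\frac12[Y])$ is a positive local martingale starting at one. Fatou's lemma therefore gives

$$
P\,\mathcal E(Y)\le1. \tag{4.2}
$$

We use two identities, which are checked in Section 4.2.

**Lemma 4.1.** *For all $\theta,\psi\in\Theta$, almost surely,*

$$
\frac{L^\theta}{\mathcal E(\frac12Z^\psi)}=\mathcal E\big(Z^\theta-\tfrac12Z^\psi\big)\exp\Big(\tfrac14h^2(\theta,\psi)-\tfrac14h^2(\theta,\theta_0)\Big), \tag{4.3}
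$$

$$
\frac1{L^\theta}=\mathcal E(-Z^\theta)\exp\big(h^2(\theta,\theta_0)\big). \tag{4.4}
$$

Take an integer $j\ge J$ with $c(j-1)\ge D$ and $aCj\ge D$, and consider the random ring

$$
S_j=\{\theta\in\Theta:\ c(j-1)\mu\le h(\theta,\theta_0)<cj\mu\}.
$$

On $A$ we have $S_j\subset B_j$. Let $\Psi$ be the non-random set of centres of a minimal cover of $B_j$ by $\bar d$-balls of radius $aj\mu$. Define

$$
U=\sum_{\psi\in\Psi}\mathcal E\big(\tfrac12Z^\psi\big),\qquad
V=1_A\int_{S_j}\frac{L^\theta}{U}\,d\Pi(\theta),\qquad
W=1_A\int_{\bar B}\frac1{L^\theta}\,d\Pi(\theta).
$$

On $A$, the numerator of $\Pi(S_j\mid X)$ in (2.2) equals $UV$. For the denominator, the Cauchy–Schwarz inequality on $\bar B$ gives

$$
\Pi(\bar B)^2\le W\int L^\theta\,d\Pi(\theta)\qquad\text{on }A. \tag{4.5}
$$

Hence $1_A\Pi(S_j\mid X)\le UVW/\Pi(\bar B)^2$. A number in $[0,1]$ does not exceed its cube root, so Hölder's inequality yields

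$$
P\big[1_A\Pi(S_j\mid X)\big]\le\Big(\frac{PU\cdot PV\cdot PW}{\Pi(\bar B)^2}\Big)^{1/3}. \tag{4.6}
$$

We bound the three means. By (4.2) and (2.5),

$$
PU\le\#\Psi\le e^{g\mu^2}.
$$

For $\theta\in\bar B$, (4.1) gives $h(\theta,\theta_0)\le(C\vee D)\mu$ on $A$. By (4.4), (4.2) and Fubini's theorem,

$$
PW\le\Pi(\bar B)\,e^{(C\vee D)^2\mu^2}. \tag{4.7}
$$

Finally, $PV=\int_{B_j}P\big[1_{A\cap\{\theta\in S_j\}}L^\theta/U\big]\,d\Pi(\theta)$, again by Fubini's theorem. To bound the integrand at a given $\theta\in B_j$, choose $\psi\in\Psi$ with $\bar d(\theta,\psi)\le aj\mu$. On $A\cap\{\theta\in S_j\}$ we have $h(\theta,\psi)\le aCj\mu$ by (4.1), and $h(\theta,\theta_0)\ge c(j-1)\mu$. Since $U\ge\mathcal E(\frac12Z^\psi)$, it follows from (4.3) and (4.2) that

$$
PV\le\Pi(B_j)\exp\Big(\tfrac14a^2C^2j^2\mu^2-\tfrac14c^2(j-1)^2\mu^2\Big).
$$

Substituting the three bounds in (4.6) and using (2.6), we obtain

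$$
P\big[1_A\Pi(S_j\mid X)\big]\le e^{q(j)\mu^2/3},\qquad
q(j)=g+(C\vee D)^2+\xi j^2+\tfrac14a^2C^2j^2-\tfrac14c^2(j-1)^2.
$$

The quadratic $q$ does not depend on $n$, and its leading coefficient is negative by (2.4). So there are $\lambda>0$ and $j_0$, also free of $n$, such that $P[1_A\Pi(S_j\mid X)]\le e^{-\lambda j^2\mu^2}$ for all $j\ge j_0$.

On $A$, the rings $S_j$ with $j>M/c$ cover $\{\theta\in\Theta:h(\theta,\theta_0)\ge M\mu\}$. For $M\ge cj_0$, comparison with a geometric series bounds the left side of (2.8) by

$$
\sum_{j>M/c}e^{-\lambda j^2\mu^2}\le\frac{e^{-\lambda M^2\mu^2/c^2}}{1-e^{-\lambda\mu^2}}.
$$

Because $\inf_n\mu_n>0$, this proves (2.8). The limit superior of the left side of (2.7) is then at most $\limsup_nP(A^c)\le\gamma$, and $\gamma$ was arbitrary. □

### 4.2. Proof of Lemma 4.1

The local martingales $Y=Z^\theta-\frac12Z^\psi$ and $Y'=\frac12Z^\psi$ have sum $Z^\theta$ and difference $Z^\theta-Z^\psi$. By the parallelogram law and (2.3),

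$$
[Y]_T+[Y']_T=\tfrac12h^2(\theta,\theta_0)+\tfrac12h^2(\theta,\psi).
$$

Thus $\mathcal E(Y)\mathcal E(Y')=\exp\big(Z^\theta_T-\frac14h^2(\theta,\theta_0)-\frac14h^2(\theta,\psi)\big)$. Comparing this with $L^\theta=\exp\big(Z^\theta_T-\frac12h^2(\theta,\theta_0)\big)$ gives (4.3). Identity (4.4) says that $\mathcal E(Z^\theta)\mathcal E(-Z^\theta)=\exp(-[Z^\theta]_T)$, which is immediate from the definition. □

### 4.3. Proof of Lemma 2.2

Keep the notation of Section 4.1 and put $V'=\int_{\overline\Theta\setminus\Theta}L^\theta\,d\Pi(\theta)$. Then $PV'\le\Pi(\overline\Theta\setminus\Theta)$ by (4.2). The bounds (4.5) and (4.7) do not use (2.4)–(2.6), and the first gives $1_A\Pi(\overline\Theta\setminus\Theta\mid X)\le V'W/\Pi(\bar B)^2$. Arguing as for (4.6), with a square root in place of the cube root,

$$
P\big[1_A\Pi(\overline\Theta\setminus\Theta\mid X)\big]\le\Big(\frac{PV'\cdot PW}{\Pi(\bar B)^2}\Big)^{1/2}\le\Big(e^{(C\vee D)^2\mu^2}\,\frac{\Pi(\overline\Theta\setminus\Theta)}{\Pi(\bar B)}\Big)^{1/2}.
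$$

This tends to zero by (2.9), while $\limsup_nP(A^c)\le\gamma$ with $\gamma$ arbitrary. □
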